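# Duality with Set Constraints: A Dichotomy between Pseudoconcavity and Intractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vector optimization problems for which the maximum principle is a sufficient optimality condition on every set constraint of a given family. This is weak duality for a Mond-Weir type dual whose variable is confined to the constraint set. The families consist of closed convex subsets of $\mathbb R^n$, $n\ge2$, are invariant under translations and dilations, and satisfy a closedness condition. We characterize those for which weak duality forces pseudoconcavity. For every other family, finding an $\varepsilon$-solution requires $\Omega(\varepsilon^{-1/4})$ evaluations, even for randomized algorithms and for a single objective with bounded first and second derivatives. Under pseudoconcavity, $O(\log(1/\varepsilon))$ evaluations suffice for such an objective. For polyhedra with a fixed constraint matrix the lower bound rises to $\Omega(\varepsilon^{-(n-1)/2})$, which is sharp up to a logarithm for boxes and one objective. For boxes, finding even an approximately feasible dual point takes at least $2^n-1$ evaluations when polynomially many digits of accuracy are required.

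**Keywords:** Vector Optimization, Duality, Set Constraints, Generalized Concavity, Oracle Complexity.

**Mathematics Subject Classification (2020)** 90C26, 90C29, 90C46, 90C60

## 1. Introduction

A duality theorem reduces global optimality to first order conditions, and much work has gone into proving such theorems under ever weaker concavity assumptions. Mond and Weir (1981) showed that the assumptions can be weakened by shrinking the feasible region of the dual. Invexity (Hanson (1981); Craven and Glover (1985)) and Kuhn-Tucker invexity (Martin (1985)) describe when first order conditions are sufficient on one fixed feasible region. Cambini and Carosi (2002) introduced four duals for vector problems with an arbitrary set constraint and compared their feasible regions with the assumptions they need. It is natural to ask how far this trade can be pushed before the resulting problems can no longer be solved efficiently.

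The two extremes are well understood. A pseudoconcave function of $n$ variables can be maximized to accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ evaluations, while a general function with bounded second derivatives needs about $\varepsilon^{-n/2}$ (see Nemirovsky and Yudin (1983), and Vavasis (1993) for stationary points). Several intermediate classes have been studied recently. Fatkhullin et al (2025) treat problems which are convex after a change of variables. Anagnostides et al (2025) solve variational inequalities in polynomial time under the Minty condition, and show that Minty solutions themselves are exponentially hard to find. We know of no complexity results for the classes defined by duality over a family of set constraints.

In this paper we study these classes. In the duals of Cambini and Carosi the dual variable may lie outside the constraint set, so that weak duality for singletons already forces pseudoconcavity. Strong duality, however, only uses dual points inside the set. We therefore shrink the dual region to these points and require weak duality for every set in a family $\mathcal X$. For polyhedra this is equivalent to weak duality for the classical Mond-Weir dual with one sign condition for each constraint.

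To every admissible family (Definition 2.3) we attach an integer $k\in\{0,\dots,n-1\}$, its defect, and we prove the following.

- If $k=0$, weak duality on $\mathcal X$ is equivalent to pseudoconcavity.
- If $k>0$, at least a constant times $\varepsilon^{-k/(2k+2)}$ evaluations are needed. Hence no admissible family gives a proper generalization of pseudoconcavity which retains polylogarithmic complexity.
- If $k=n-1$, as for every fixed constraint matrix, the lower bound is of order $\varepsilon^{-(n-1)/2}$. For boxes and one objective it is attained up to a logarithm, so duality on all boxes saves just one dimension of exhaustive search.
- For boxes, finding a dual point which is feasible to within $2^{-\mathrm{poly}(n)}$ takes exponentially many evaluations.

The lower bounds hold for every ordering cone and for randomized algorithms. The upper bounds are stated for one objective. Explicit equality and inequality constraints are omitted, since the lower bounds hold without them; the four duals of Cambini and Carosi then coincide.

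## 2. Definitions and preliminary results

Throughout the paper $n\ge2$, $A\subset\mathbb R^n$ is bounded, open and convex, and $C\subset\mathbb R^s$ is a closed convex pointed cone with nonempty interior and positive polar $C^+$. We fix a unit vector $c\in\operatorname{Int}(C)$. When $s=1$ we take $C=\mathbb R_+$. Unless otherwise stated, norms are Euclidean norms or the associated operator norms.

**Definition 2.1 (Primal and Dual Problems)** Let $f:A\to\mathbb R^s$ be continuously differentiable and let $X\subseteq\mathbb R^n$ be closed and convex. We consider

$$P(X):\quad C\text{-}\max f(x),\qquad x\in X\cap A,$$

$$D(X):\quad C\text{-}\min f(x),\qquad x\in X\cap A,\quad \alpha\in C^+\setminus\{0\},\quad \alpha^TJ_f(x)(y-x)\le0\ \ \forall y\in X.$$

By separation, every weakly $C$-maximal point of $P(X)$ gives a feasible point of $D(X)$ with the same value. Only weak duality is therefore in question.

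**Definition 2.2** Given a family $\mathcal X$ of closed convex sets, $f$ has property $WD(\mathcal X)$ if $f(y)\notin f(x)+\operatorname{Int}(C)$ whenever $X\in\mathcal X$, $y$ is feasible for $P(X)$ and $(x,\alpha)$ is feasible for $D(X)$.

Recall that $f$ is $(\operatorname{Int}(C),\operatorname{Int}(C))$-pseudoconcave (Cambini (1996)), here simply *pseudoconcave*, if for all $x,y\in A$

$$f(y)\in f(x)+\operatorname{Int}(C)\ \Rightarrow\ J_f(x)(y-x)\in\operatorname{Int}(C).$$

Such a function has $WD(\mathcal X)$ for every $\mathcal X$.

**Definition 2.3** Let $\mathcal X$ be a nonempty family of nonempty closed convex subsets of $\mathbb R^n$, and put

$$\mathcal R=\{(v,y-x):\ X\in\mathcal X,\ x,y\in X,\ v^T(x'-x)\le0\ \ \forall x'\in X\}.$$

The family is *admissible* if it is invariant under translations and positive dilations and $\mathcal R$ is closed. Its *defect* $k$ is the largest dimension of a subspace $E$ for which there is $v\ne0$, orthogonal to $E$, such that $(v,d)\notin\mathcal R$ for all $d\in E\setminus\{0\}$.

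Thus $k=0$ means that, for all orthogonal nonzero $v$ and $d$, some member of $\mathcal X$ has a face exposed by $v$ which contains a segment parallel to $d$. Note that $v^Td\le0$ on $\mathcal R$, and that $\mathcal R$ is invariant under positive scaling of either argument.

An invariant family is admissible whenever it contains all nonempty Painlevé-Kuratowski limits of its members: translate $x$ to the origin and take a convergent subsequence of sets. The family of all halfspaces is admissible with defect $0$. The products of a closed convex subset of $\mathbb R^{n-k}$ and a box of $\mathbb R^k$ form an admissible family of defect $k$, for $1\le k\le n-1$.

By translation invariance, $WD(\mathcal X)$ is equivalent to

$$f(y)\in f(x)+\operatorname{Int}(C)\ \Rightarrow\ (J_f(x)^T\alpha,\,y-x)\notin\mathcal R\qquad\forall x,y\in A,\ \forall\alpha\in C^+\setminus\{0\}.\tag{2.1}$$

**Proposition 2.1** *Let $M$ be a matrix with rows $m_i^T$ and let $\mathcal X_M$ be the family of the nonempty polyhedra $\{x:Mx\le b\}$. Then $\mathcal X_M$ is admissible with defect $n-1$. Moreover, $WD(\mathcal X_M)$ holds if and only if, for every $b$, weak duality holds for the Mond-Weir dual*

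$$C\text{-}\min f(x),\quad x\in A,\ \ \alpha\in C^+\setminus\{0\},\ \ \lambda\ge0,\ \ \alpha^TJ_f(x)=\lambda^TM,\ \ \lambda_i(m_i^Tx-b_i)\ge0\ \ \forall i.\tag{2.2}$$

*Proof.* By the Farkas lemma and the free choice of $b$,

$$\mathcal R=\{(v,d):\ v\in\operatorname{cone}\{m_i:m_i^Td\le0\}\},$$

which is a finite union of closed sets. Choose $v$ outside all the proper subspaces spanned by sets of rows. If $(v,d)\in\mathcal R$ and $v^Td=0$, then $v$ is a combination of rows orthogonal to $d$, so that $d=0$. Hence $k=n-1$.

If $(x,\alpha,\lambda)$ is feasible for (2.2) and $My\le b$, then $m_i^T(y-x)\le0$ whenever $\lambda_i>0$. So (2.1) implies weak duality for (2.2). Conversely, every feasible point of $D(X)$ is feasible for (2.2) together with its Kuhn-Tucker multipliers. ∎

For the family of all *boxes*, that is, products of compact intervals, we get

$$\mathcal R=\{(v,d):\ v_id_i\le0\ \ \forall i\}.\tag{2.3}$$

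**Definition 2.4 (Complexity)** Fix a compact convex set $X_0\subset A$ with nonempty interior. Let $\mathcal F$ be the class of twice continuously differentiable functions $f:A\to\mathbb R^s$ which have $WD(\mathcal X)$ and whose first and second derivatives have norm at most $1$. A point $x\in X_0$ is an *$\varepsilon$-solution* if no $y\in X_0$ satisfies $f(y)\in f(x)+\varepsilon c+\operatorname{Int}(C)$.

A *query* at $x\in A$ returns $f(x)$ and $J_f(x)$. We denote by $\mathcal N(\varepsilon)$ the least number of queries with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ for every $f\in\mathcal F$.

A scalar function $\phi$ has $WD(\mathcal X)$ if and only if $\phi c$ has it, and the two functions have the same $\varepsilon$-solutions. It is therefore enough to prove lower bounds for $s=1$.

## 3. Duality and complexity

In this section $\mathcal X$ is an admissible family with defect $k$.

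### 3.1 Families with zero defect

This is the easy side of the dichotomy. The first assertion below is a vector form of the usual characterization of pseudoconcavity along lines (compare Diewert et al (1981)). The second is the classical method of centres of gravity.

**Theorem 3.1** *If $k=0$, every function with $WD(\mathcal X)$ is pseudoconcave. If $s=1$ and all members of $\mathcal F$ are pseudoconcave, then $\mathcal N(\varepsilon)\le\lceil3n\ln(\Delta/\varepsilon)\rceil$ for $\varepsilon<\Delta=\operatorname{diam}X_0$.*

*Proof.* Let $f(y)\in f(x)+\operatorname{Int}(C)$ and $d=y-x$. Since $k=0$, we have $(v,d)\in\mathcal R$ for every $v$ orthogonal to $d$, including $v=0$. By (2.1), $\alpha^TJ_f(x)d$ does not vanish on the convex set $C^+\setminus\{0\}$. Hence

$$J_f(x)d\in\operatorname{Int}(C)\cup-\operatorname{Int}(C).\tag{3.1}$$

Suppose that the second case occurs. The derivative $J_f(x+td)d$ cannot stay in $-\operatorname{Int}(C)$ on all of $[0,1)$, so it reaches the boundary of $-C$ at a first time $\tau<1$. Then $f(y)\in f(x+\tau d)+\operatorname{Int}(C)$, and (3.1) fails for the pair $x+\tau d$, $y$. This contradiction proves pseudoconcavity.

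Now let $s=1$. Starting from $X_0$, query the centre of gravity $x$ of the current set. If $\nabla f(x)=0$, then $x$ is optimal. Otherwise keep the points $y$ with $\nabla f(x)^T(y-x)\ge0$. This retains all points better than $x$, and at most a fraction $1-1/e$ of the volume (Grünbaum (1960)). Let $y^*$ be a maximizer. As long as no query is an $\varepsilon$-solution, the set $y^*+(\varepsilon/\Delta)(X_0-y^*)$ is retained. Comparing volumes gives the bound. ∎

### 3.2 Families with positive defect

Let $k\ge1$. We build functions whose upper level sets are thin plates carrying a bulge. The height of the plates encodes a sequence of signs $\sigma$, and the maximum lies in the bulge, at an unknown position $a$. The signs are hidden by a maximum of functions with rapidly decreasing slopes, a device of Nemirovsky and Yudin (1983). The new point is to confine every violation of pseudoconcavity to gradients and directions which $\mathcal X$ does not detect. For this we use convexity along a restricted set of directions, a notion studied by Matoušek and Plecháč (1998) and Fink and Wood (2004).

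Write $z=(p,q,t)\in\mathbb R^k\times\mathbb R^{n-1-k}\times\mathbb R$ and $w=(p,q)$. The same letters, used as subscripts, denote the components of other vectors. If $k=n-1$, the variable $q$ is absent and $|q|=0$. For an integer $m\ge1$ and $\sigma\in\{-1,1\}^m$ put

$$r_j=4^{-j},\qquad \xi_j=3\sum_{i=1}^j\sigma_ir_i,\qquad \rho=\begin{cases}m+15&\text{if }k<n-1,\\ 14&\text{if }k=n-1.\end{cases}$$

The intervals $[\xi_j-r_j,\xi_j+r_j]$ are nested and lie in $[-1,1]$.

**Lemma 3.1** *There is an absolute constant $K\ge1$ with the following property. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, let $\Pi\subset\mathbb R^k$ be finite and let $m\ge1$. Then there are smooth functions $\phi=\phi_{\sigma,a}$ on $\mathbb R^n$, for $\sigma\in\{-1,1\}^m$ and $a\in\Pi$, such that:*

*i) if $x,y\in\Omega$ and $\phi(y)>\phi(x)$, and if $\nu=-\nabla\phi(x)$ and $d=y-x$ satisfy $\nu^Td\ge0$, then*

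$$\nu_t>0,\qquad|\nu_w|\le K\nu_t,\qquad|d_t|\le K|d_w|,\qquad|d_q|<K|d_p|;\tag{3.2}$$

*ii) the first and second derivatives of $\phi$ have norm at most $K$ on $\Omega$;*

*iii) with $z_a=(a,0,3)$, we have $\phi(z_a)=0$, and $\phi(z)\le-1/2$ if $|z-z_a|\ge1$;*

*iv) there are functions $\Psi_j$, depending on $\sigma_1,\dots,\sigma_j$ but neither on the other signs nor on $a$, such that $\phi=\Psi_j$ near every $z\in\Omega$ with $|p-a|\ge\rho$ and $|t-\xi_j|\ge3r_j$.*

*Proof.* *Step 1) Construction.* Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

If $k<n-1$, fix a smooth radial function $G$ with $1\le G\le2$, constant for large $|q|$, such that $G(q)=2-|q|^2/400$ for $|q|\le13$. For $1\le j\le m$ define $H_j$ by

$$\log_4H_j(p)=2-(j+2)\,\chi\!\left(\frac{|p-a|-12}{j+2}\right).$$

The first and second derivatives of $H_j$ are then bounded by an absolute constant times $H_j$.

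If $k=n-1$, put $G=1$ and $H_j(p)=16-(16-r_j)\chi(|p-a|-12)$.

In both cases $r_j\le H_j\le16$, with $H_j=16$ for $|p-a|\le12$ and $H_j=r_j$ for $|p-a|\ge\rho-1$. The product $H_jG$ is Lipschitz with an absolute constant.

Define the *upper pieces*

$$L_0^+=t+|q|-10,\qquad L_j^+=t-\xi_j-H_j(p)G(q)\quad(1\le j\le m),\qquad L_{m+1}^+=t+|p-a|+|q|-10$$

and the *lower pieces*

$$L_j^-=\xi_j-r_j-t\quad(1\le j\le m),\qquad L_{m+2}^-=|z-z_a|^2.$$

All the pieces other than $L_1^+,\dots,L_m^+$ are convex.

Let $\Omega'$ be a closed ball containing all points within distance $1$ of $\Omega$. Put $\Lambda_{m+2}=1$. For $j=m+1,\dots,0$, choose $\Lambda_j\ge1$ so large that $\Lambda_jr_m/2>\Lambda_iL_i^\pm$ on $\Omega'$ for all $i>j$ and all $\sigma,a$. Let $U$ be the maximum of all the weighted pieces $\Lambda_jL_j^\pm$, and call a piece *active* where it attains this maximum. On $\Omega'$:

$$\text{where a piece of index }j\text{ is at least }r_m/2,\text{ no piece of larger index is active.}\tag{3.3}$$

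We have $U\ge|z-z_a|^2\ge0$. Moreover $U=|z-z_a|^2$ for $|z-z_a|\le2$, because all the other pieces are negative there.

*Step 2) The nonconvex pieces.* Suppose that $L_j^+$, with $1\le j\le m$, is active at $z\in\Omega'$. We claim that $|q|<12$ and that no lower piece is active at $z$.

Since $U\ge0$, we have $t\ge\xi_j+H_jG\ge\xi_j+r_j$. By nestedness, $t>-1$ and $L_i^-(z)<0$ for $1\le i\le m$. If $|p-a|\le12$ then $t\ge15$, while otherwise $t+|p-a|>11$. In both cases $L_{m+1}^+(z)\ge1$, so $L_{m+2}^-$ is inactive by (3.3). Finally, $|q|\ge12$ would give $L_0^+(z)\ge1$, contradicting (3.3). The claim is proved.

If $k<n-1$ and $|q|<13$, the second derivative of $H_jG$ in a direction $d$ is at most

$$H_j\left(K_1|d_p|^2+K_1|d_p||d_q|-|d_q|^2/200\right),$$

with $K_1$ absolute. For $K$ large, this is nonpositive whenever $|d_q|\ge K|d_p|$. If $k=n-1$, such directions have $d_p=0$, and $L_j^+$ is affine along them. Near any point, $U$ is the maximum of the pieces active at that point. Since convexity on a segment is a local property,

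$$U\text{ is convex on every segment of }\Omega'\text{ whose direction satisfies }|d_q|\ge K|d_p|.\tag{3.4}$$

*Step 3) Smoothing.* Let $Z_1\subset\Omega'$ be the set where one of $L_1^+,\dots,L_m^+$ is active, and let $Z_2\subset\Omega'$ be the set where a lower piece is active. These compact sets are disjoint by Step 2. Choose $0<\delta\le r_m/4$ such that, for all $\sigma,a$, no closed ball of radius $\delta$ meets both.

Fix a smooth radial probability density supported in the ball of radius $\delta$. For a function $V$, let $\widetilde V$ be its convolution with this density, minus the second moment of the density. Put $u=\widetilde U$. Then $u\ge|z-z_a|^2$, with equality for $|z-z_a|\le1$. For $\tau\in(0,1)$ define

$$\Theta(r)=\int_0^r\big(1-(1-\tau)\chi(2r'-1)\big)\,dr',\qquad\phi=-\Theta\circ u.$$

We have $\Theta'>0$, $\Theta(r)=r$ for $r\le1/2$, and $\Theta'=\tau$ on $[1,\infty)$. This gives iii).

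For $|z-z_a|\le1$, the first two derivatives of $\phi$ are bounded by an absolute constant. Elsewhere $\phi$ is a constant minus $\tau u$. There are finitely many pairs $(\sigma,a)$, so one sufficiently small $\tau$ gives ii) for all of them.

*Step 4) Proof of i).* As $\Theta'>0$, we may replace $\nu$ by $\nabla u(x)$, and we have $u(y)<u(x)$. Together with $\nu^Td\ge0$, this shows that $u$ is not convex on $[x,y]$. By (3.4), $|d_q|<K|d_p|$.

Suppose that the closed $\delta$-ball around $x$ misses $Z_1$, and let $V$ be the maximum of the weighted pieces other than $L_1^+,\dots,L_m^+$. Then $\widetilde V$ is convex and $\widetilde V\le u$, with equality at $x$. Hence $\nabla\widetilde V(x)=\nu$ and

$$u(y)\ge\widetilde V(y)\ge u(x)+\nu^Td\ge u(x),$$

a contradiction.

Therefore the ball misses $Z_2$. Now let $V$ be the maximum of the weighted upper pieces. Again $\widetilde V\le u$ with equality at $x$, so $\nabla\widetilde V(x)=\nu$ and $\widetilde V(y)<\widetilde V(x)$.

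For $K$ large, every upper piece is $t$ plus a $K$-Lipschitz function of $w$. Thus $\partial_t\widetilde V\ge1$, and $\widetilde V$ is nondecreasing in every direction $d'$ with $d'_t\ge K|d'_w|$. It follows that $\nu_t>0$, $|\nu_w|\le K\nu_t$ and $d_t<K|d_w|$. Finally, $\nu^Td\ge0$ gives $d_t\ge-K|d_w|$.

*Step 5) Proof of iv).* Within distance $2\delta$ of a point as in iv), we have $H_i=r_i$ for all $i$ and $|t-\xi_j|\ge5r_j/2$. Hence $\max\{L_j^+,L_j^-\}\ge r_j/2$ there, and by (3.3) only pieces of index at most $j$ are active. We can take $\Psi_j=-\Theta\circ\widetilde V$, where $V$ is the maximum of these weighted pieces with each $H_i$ replaced by $r_i$. ∎

We can now prove the main lower bound.

**Theorem 3.2** *Let $k\ge1$. There is $\gamma>0$, depending only on $\mathcal X$ and $X_0$, such that for every cone $C$ and all sufficiently small $\varepsilon>0$*

$$\mathcal N(\varepsilon)\ge\gamma\,\varepsilon^{-k/(2k+2)}\quad\text{if }k<n-1,\qquad\qquad\mathcal N(\varepsilon)\ge\gamma\,\varepsilon^{-(n-1)/2}\quad\text{if }k=n-1.$$

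*Proof.* Let $s=1$ and take $E$ and $v$ as in Definition 2.3, with $|v|=1$. Choose orthonormal coordinates in which $E$ is the $p$-space, $v=-e_t$, and $X_0$ contains the ball of radius $r\le1$ around the origin.

The compact set $\{-e_t\}\times\{d\in E:|d|=1\}$ has positive distance from $\mathcal R$. For $\theta\in(0,1]$ let $T(p,q,t)=(p,\theta q,\theta^2t)$. If (3.2) holds, then $\theta^2T^{-1}\nu/\nu_t$ is within $\theta K$ of $e_t$, and $Td/|d_p|$ is within $\theta K+\theta^2K(1+K)$ of a unit vector of $E$. We can therefore fix $\theta$ so that

$$\text{(3.2) implies }\ (-T^{-1}\nu,\,Td)\notin\mathcal R.\tag{3.5}$$

Put $\ell=\theta^{-2}\sqrt{3K\varepsilon}$ and assume $\ell\le r/6$. Consider an algorithm which succeeds on $\mathcal F$ with probability at least $2/3$ and makes $Q$ queries, where its output is counted as a last query. Let $m=12Q$. Let $\Pi$ be a maximal subset of $\{a\in\mathbb R^k:|a|\le r/(2\ell)\}$ whose points have mutual distances at least $2\rho$. Comparing volumes gives $|\Pi|\ge(r/(4\rho\ell))^k$.

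Apply Lemma 3.1 with $\Omega=T^{-1}A/\ell$ and define

$$f_{\sigma,a}(x)=3\varepsilon\,\phi_{\sigma,a}(T^{-1}x/\ell).$$

By ii), the first two derivatives of $f=f_{\sigma,a}$ have norm at most $1$. Suppose that $f(y)>f(x)$ and $(\nabla f(x),y-x)\in\mathcal R$. Then $\nabla f(x)^T(y-x)\le0$, so i) applies and contradicts (3.5). By (2.1), $f\in\mathcal F$.

We describe queries in the coordinates $z=T^{-1}x/\ell$. Since $\ell Tz_a\in X_0$, iii) shows that every $\varepsilon$-solution satisfies $|p-a|<1$.

Choose $\sigma$ and $a$ uniformly and independently. By averaging, we can fix the random choices of the algorithm so that it still succeeds with probability at least $2/3$. We first run it against an auxiliary oracle which does not depend on $a$. Given $z$, this oracle reads $\sigma_1,\sigma_2,\dots$ up to the first $j$ with $|t-\xi_j|\ge3r_j$, and answers according to $3\varepsilon\Psi_j$. If there is no such $j\le m$, it aborts the run.

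Conditionally on the signs already read, the next sign $\sigma_j$ is uniform. The two possible values of $\xi_j$ differ by $6r_j$, so this sign stops the reading with probability at least $1/2$. Each query therefore reads at most two new signs in expectation. An aborted run has read all $m$ signs, so by Markov's inequality its probability is at most $2Q/m=1/6$.

Each query satisfies $|p-a|<\rho$ for at most one $a\in\Pi$. As the auxiliary run is independent of $a$, the probability that one of its queries does so is at most $Q/|\Pi|$.

If neither event occurs, iv) shows that the auxiliary run is also the run on $f_{\sigma,a}$, and its output is not an $\varepsilon$-solution. Hence $2/3\le1/6+Q/|\Pi|$, which gives

$$Q\ge\frac12\left(\frac r{4\rho\ell}\right)^k.\tag{3.6}$$

If $k=n-1$ then $\rho=14$, while otherwise $\rho\le27Q$. Both bounds follow. ∎

**Corollary 3.1 (Dichotomy)** *For an admissible family $\mathcal X$ and any cone $C$, the following statements are equivalent:*

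*i) $\mathcal X$ has defect $0$;*

*ii) every continuously differentiable $f:A\to\mathbb R^s$ with $WD(\mathcal X)$ is pseudoconcave.*

*If $s=1$, they are also equivalent to each of the following, as $\varepsilon\to0$:*

*iii) $\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$;*

*iv) $\mathcal N(\varepsilon)=o(\varepsilon^{-1/4})$.*

*Proof.* Theorem 3.1 gives i) ⇒ ii), and ii) ⇒ iii) when $s=1$. Clearly iii) ⇒ iv), and Theorem 3.2 gives iv) ⇒ i). For general $C$, applying ii) to the functions $\phi c$ gives ii) for $s=1$, and hence i). ∎

### 3.3 Box constraints

For boxes we can determine the exponent and make the dependence on $n$ explicit.

**Theorem 3.3** *Let $\mathcal X$ be the family of all boxes, $X_0=[-1,1]^n$ and $A=(-2,2)^n$. There are absolute constants $\gamma,\gamma'>0$ such that, for $0<\varepsilon\le1/2$,*

$$\mathcal N(\varepsilon)\ge\frac12\left(\frac\gamma{n\varepsilon}\right)^{(n-1)/2}-1$$

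*for every cone $C$, while for $s=1$*

$$\mathcal N(\varepsilon)\le\left(\frac{\gamma'n}\varepsilon\right)^{(n-1)/2}\log\frac1\varepsilon.$$

*Proof.* In the proof of Theorem 3.2 take $e_t=n^{-1/2}(1,\dots,1)$, $r=1$ and $\theta^2=1/(2K\sqrt n)$. Assume (3.2). The vector $\theta^2T^{-1}\nu/\nu_t$ is within $1/(2\sqrt n)$ of $e_t$, so all its standard coordinates are positive.

Moreover $Td\neq0$ and $|e_t^TTd|\le|Td|/(2\sqrt n)$, whereas every vector $d'$ with nonnegative coordinates satisfies $e_t^Td'\ge|d'|/\sqrt n$. Thus $Td$ has a negative coordinate, and (3.5) follows from (2.3).

Now $\ell^2=12K^3n\varepsilon$, and (3.6) gives the lower bound with $\gamma=1/(12\cdot56^2K^3)$. If $\ell>1/6$, this bound is trivial.

For the upper bound, take in each of the first $n-1$ coordinates a grid containing $\pm1$, with mesh at most $2\sqrt{\varepsilon/n}$ and at most $\sqrt{n/\varepsilon}+2$ points. Round these coordinates of a maximizer to the nearest grid points. Only interior coordinates move, and the corresponding partial derivatives vanish at the maximizer. The loss is therefore at most $\varepsilon/2$.

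Each segment of $X_0$ parallel to the last axis is a box, so every stationary point of $f$ on it is a maximizer on it. Bisection on the sign of $\partial_nf$ finds the maximum on such a segment to within $\varepsilon/2$ with $O(\log(1/\varepsilon))$ queries. Do this over every grid point and return the best point found. ∎

The functions of Lemma 3.1 are almost flat away from their maximum, so approximately feasible dual points are easy to find for them. A different construction shows that the dual problem is hard as well. Call $x\in X_0$ *$\varepsilon$-feasible* for $D(X_0)$ if there is $\alpha\in C^+$ with $\alpha^Tc=1$ such that $\alpha^TJ_f(x)(y-x)\le\varepsilon$ for all $y\in X_0$.

**Theorem 3.4** *In the setting of Theorem 3.3 there is a polynomial $\pi$ such that, for every cone $C$ and $0<\varepsilon\le2^{-\pi(n)}$, any randomized algorithm which finds an $\varepsilon$-feasible point of $D(X_0)$ with probability at least $2/3$ for every $f\in\mathcal F$ needs at least $2^n-1$ queries.*

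The proof nests $n$ search problems, each visible only at solutions of the previous ones. Two nested searches appear in the lower bound of Etessami et al (2020) for Tarski fixed points.

*Proof.* We may assume $s=1$. Let $B$ and $\kappa$ be as in the Appendix, and use the coordinates $z=Bx$. Let $\Gamma=2^{\pi_1(n)}$, where the polynomial $\pi_1$ is large enough for the inequalities below.

*Step 1) Construction.* For $1\le j\le n$ put

$$\ell_j=\Gamma^{-3j},\qquad r_j=\Gamma^{-2}\ell_j,\qquad\beta_j=\Gamma^{(3n+4)j},\qquad z_{<j}=(z_1,\dots,z_{j-1}),$$

and let $\beta_0=1$ and $\ell_{n+1}=\Gamma^{-3(n+1)}$. Fix a smooth function $\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Let $\zeta$ be its product over the coordinates of a vector. Take independent numbers $\omega_{j,i}$, uniform in $[0,1]$, and define

$$h_j(z)=z_j-\Gamma^{-1}\ell_j\sum_{i\in\mathbb Z^{j-1}}\omega_{j,i}\,\zeta(z_{<j}/\ell_j-i).$$

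For $j=1$ the sum is a single random constant. At most $2^n$ terms are nonzero at any point, so

$$|h_j-z_j|\le\Gamma^{-3},\qquad|\nabla h_j-e_j|\le\frac\kappa{8n},\qquad\|\nabla^2h_j\|\le\Gamma^{3n},\tag{3.7}$$

and $|h_j|\le\Gamma$ on $BA$.

Put $u_0=0$, $u_j=\beta_j(|h_j|-r_j)$ and $\psi(t)=\max\{1+t,0\}^3$. Define $u(z)$ as the unique solution of

$$\sum_{j=0}^n\psi(u_j(z)-u)=1.\tag{3.8}$$

Then $u\ge\max_ju_j\ge0$. The weights $w_j=\psi'(u_j-u)$ have sum $W\ge3$, because $\psi'\ge3\psi$ on $(-\infty,0]$. For $j\ge1$, the $j$-th term of (3.8) vanishes near $\{h_j=0\}$, since $\beta_jr_j>1$.

By the implicit function theorem, $u$ is twice continuously differentiable, and its first two derivatives are bounded by $\Gamma^{O(n^2)}$ uniformly in $\omega$. Fix $\lambda=\Gamma^{-O(n^2)}$ so that the first two derivatives of $f(x)=-\lambda u(Bx)$ have norm at most $1$.

If $z\in BA$ and $|h_j(z)|\ge2r_j$, then $u_j\ge\beta_jr_j\ge\Gamma^2\beta_{j-1}>u_i+1$ for all $i<j$. Hence on $BA$:

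$$|h_j(z)|\ge2r_j\ \Rightarrow\ \text{the terms of index }i<j\text{ in (3.8) vanish near }z.\tag{3.9}$$

*Step 2) An alternative.* At a point $z=Bx$ put $\mu_j=w_j\beta_j\operatorname{sgn}h_j(z)$ for $1\le j\le n$, and

$$g=W\nabla u(z)=\sum_{j=1}^n\mu_j\nabla h_j(z).$$

By (3.7), $|g-\mu|\le\kappa|\mu|/8$. Let $\mu\ne0$ and $d=B(y-x)\ne0$. We claim that either

$$\partial_if(x)(y_i-x_i)\ge\lambda\kappa|\nabla u(z)||d|>0\quad\text{for some }i,\tag{3.10}$$

or

$$|\mu_j|\ge\frac\kappa2|\mu|\quad\text{and}\quad\operatorname{sgn}(\mu_j)\big(h_j(z+d)-h_j(z)\big)\ge\frac\kappa4|d|\quad\text{for some }j.\tag{3.11}$$

Indeed, the first case of Lemma A.1 gives (3.10). In the second case $g_jd_j\ge\kappa|g||d|$, so $\mu_jd_j\ge\frac34\kappa|\mu||d|$. This yields $|\mu_j|\ge\frac34\kappa|\mu|$ and $\operatorname{sgn}(\mu_j)d_j\ge\frac34\kappa|d|$, and (3.11) follows from (3.7).

*Step 3) Weak duality.* Suppose by contradiction that $f(y)>f(x)$ and $\partial_if(x)(y_i-x_i)\le0$ for all $i$. Then $g^Td\ge0$. Also $u(z)>u(z+d)\ge0$, so $\mu\ne0$ by (3.8). Since (3.10) fails, (3.11) holds for some $j$.

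For $1\le i\le n$ put

$$t_i=u_i(z)-u(z),\qquad\delta_i=\beta_i\operatorname{sgn}(h_i(z))\big(h_i(z+d)-h_i(z)\big)\le u_i(z+d)-u_i(z).$$

As $u(z+d)<u(z)$, we have $\sum_{i=0}^n\psi(u_i(z+d)-u(z))<1$. Therefore

$$0>\sum_{i=1}^n\big(\psi(t_i+\delta_i)-\psi(t_i)\big)\ge\sum_{i=1}^nw_i\delta_i+w_j\delta_j^2.$$

Here we used the convexity of $\psi$ for $i\ne j$. For $i=j$ we expanded the cube, noting that $-1<t_j\le0$ and $\delta_j>0$. By Taylor's formula, (3.7) and (3.11),

$$\sum_{i=1}^nw_i\delta_i\ge g^Td-\frac{\sqrt n}2\Gamma^{3n}|\mu||d|^2,\qquad w_j\delta_j^2\ge\frac{\kappa^3}{32}\Gamma^{3n+4}|\mu||d|^2.$$

For $\Gamma$ large the sum of the right-hand sides is positive, a contradiction. By (2.1) and (2.3), $f\in\mathcal F$ for every $\omega$.

*Step 4) Location of the $\varepsilon$-feasible points.* Call $z$ *$j$-deep* if $|h_i(z)|<2r_i$ for all $i\ge j$. Every point is $(n+1)$-deep.

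Suppose that $x\in X_0$ and that $z=Bx$ is not $1$-deep. By (3.9), $w_0=0$, so $|\nabla u(z)|\ge\frac78\beta_1/\sqrt n\ge1$. The triangular system $h_1=\dots=h_n=0$ has a solution $By$, and $y\in X_0$ by (3.7). For $d=B(y-x)$ we have $|d|\ge r_n$, and (3.11) is impossible because $h_j(z+d)=0$.

Thus (3.10) holds. Testing the dual constraint at $x+(y_i-x_i)e_i\in X_0$ shows that $x$ is not $\varepsilon$-feasible when $\varepsilon<\lambda\kappa r_n$. Choose $\pi$ so that $2^{-\pi(n)}<\lambda\kappa r_n$. Then every $\varepsilon$-feasible point is $1$-deep.

*Step 5) Counting queries.* Consider a deterministic algorithm making $Q<2^n$ queries, its output included. We give it a stronger oracle. At $z$, for $j=n,n-1,\dots$, the oracle reveals all $\omega_{j,i}$ with $|z_{<j}/\ell_j-i|_\infty\le1$; these determine $h_j$ near $z$. It stops after the first $j$ with $|h_j(z)|\ge2r_j$, if there is one. By (3.9), the revealed numbers determine $f$ near the query.

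The *main coefficient* of $z$ at level $j$ is $\omega_{j,i}$, where $i$ is obtained by rounding $z_{<j}/\ell_j$. It has factor $\zeta=1$ in $h_j(z)$. Call a query *lucky at level $j$* if it is $(j+1)$-deep, its main coefficient at level $j$ was not revealed by an earlier query, and $|h_j(z)|<4r_j$.

An unrevealed coefficient is conditionally uniform, so each such event has probability at most $8r_j\Gamma/\ell_j=8/\Gamma$. With probability at least $1-8n2^n/\Gamma>1/2$, no query is lucky. Assume this from now on.

We prove the following by downward induction on $j$: *for every $j$-deep query $z$ there are at least $2^{n+1-j}$ queries $z''$ with $|z''_{<j}-z_{<j}|_\infty\le4Q\ell_j$.*

For $j=n+1$, take $z$ itself. Now let $z$ be $j$-deep, with $j\le n$. Any $(j+1)$-deep query with $|h_j|<4r_j$ had its main coefficient revealed by an earlier $(j+1)$-deep query, and the first $j-1$ coordinates of the two queries differ by at most $2\ell_j$. Going back in this way from $z$, we reach in fewer than $Q$ steps a $(j+1)$-deep query $z'$ with

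$$|h_j(z')|\ge4r_j,\qquad|z'_{<j}-z_{<j}|_\infty\le2Q\ell_j.$$

The function $h_j$ depends only on the first $j$ coordinates and is $2$-Lipschitz for the maximum norm. Since $|h_j(z)|<2r_j$, we get

$$|z'_{<j+1}-z_{<j+1}|_\infty>r_j>8Q\ell_{j+1}.$$

The two groups of $2^{n-j}$ queries which the induction hypothesis attaches to $z$ and $z'$ are therefore disjoint. In the first $j-1$ coordinates, all their members are within $2Q\ell_j+4Q\ell_{j+1}\le4Q\ell_j$ of $z$. This completes the induction.

A $1$-deep query would thus require $Q\ge2^n$. By Step 4, the algorithm fails with probability greater than $1/2$ over $\omega$. Averaging extends this to randomized algorithms, and discounting the output gives the bound $2^n-1$. ∎

## 4. Final remarks

These results put a price on the exchange of a smaller dual region for weaker concavity assumptions. Consider one objective and box constraints. If the sign conditions of (2.2) are aggregated into $\lambda^T(Mx-b)\ge0$, as in the Mond-Weir type dual of Cambini and Carosi, then weak duality for all $b$ is exactly pseudoconcavity, as one sees by taking singletons. In that case $O(n\log(n/\varepsilon))$ queries suffice on the cube. If the conditions are kept separate, the exponent of $1/\varepsilon$ becomes $(n-1)/2$. By Proposition 2.1 and Theorem 3.2, the lower bound survives the addition of any finite number of further constraint directions.

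There is also a contrast with the discrete case. A function on the vertices of the $n$-cube, with distinct values and a unique local maximum on each face, can be maximized with $\exp(O(\sqrt n))$ evaluations in expectation (see Gärtner (2002)). Theorem 3.3 shows that the continuous analogue needs $2^{\Omega(n)}$ queries, already at an accuracy of order $1/n$.

Finally, for $n=2$ and one objective, the gap is determined up to a logarithm: the complexity is either $O(\log(1/\varepsilon))$ or at least of order $\varepsilon^{-1/2}$, and boxes attain this exponent. For $1\le k\le n-2$ we have not determined the exact exponents. In particular, we do not know whether $1/4$ is the best constant in Corollary 3.1 when $n\ge3$.

## Appendix - An alternative for totally positive matrices

Let $B=(i^j)_{i,j=1}^n$ and $\kappa=n^{-8n^2}$. All minors of $B$ are generalized Vandermonde determinants and hence are positive (see Ando (1987)).

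**Lemma A.1** *For all nonzero $g,d\in\mathbb R^n$, either $(B^Tg)_i(B^{-1}d)_i\le-\kappa|g||d|$ for some $i$, or $g_jd_j\ge\kappa|g||d|$ for some $j$.*

*Proof.* Let $|g|=|d|=1$, put $d'=B^{-1}d$, and suppose that both conclusions fail. Since $\sum_i(B^Tg)_id'_i=\sum_jg_jd_j$, each of these $2n$ products has absolute value at most $2n\kappa$.

Consequently, in each of the $2n$ positions, one of the vectors $(B^Tg,\,g)$ and $(d',\,Bd')$ has an entry of absolute value at most $\sqrt{2n\kappa}$. One of the two vectors therefore has $n$ such entries.

Since no minor of $B$ vanishes, these entries are obtained from $g$, or from $d'$, by a nonsingular integer matrix. Its norm is at most $n^{n+1}$, so its inverse has norm at most $n^{n^2}$. Hence $|g|$ or $|d'|$ is at most $n^{n^2+1}\sqrt{2\kappa}<n^{-n-1}$. As $\|B\|\le n^{n+1}$, this contradicts $|g|=|d|=1$. ∎
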